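# APPROXIMATING QUADRATIC OPTIMIZATION PROBLEMS OF BOUNDED WIDTH TO WITHIN ANY FRACTION OF THEIR NONCONVEXITY

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study nonconvex quadratic optimization problems (QOPs) with rational data over a polytope in $\mathbb R^n$, possibly with complementarity constraints. The *nonconvexity* $\kappa$ of such a problem is at most four times the range of the objective, and does not grow when a convex penalty is added. Its *width* $k$ is bounded for problems of bounded treewidth, for their low-rank modifications, and for linearly constrained problems with boundedly many negative eigenvalues. We give a deterministic algorithm whose running time is $(n/\epsilon)^{O(k)}$ times a polynomial in the input length. Without complementarity constraints, it returns an exactly feasible point and a lower bound within $\epsilon\kappa$ of the value of that point. With them, it proves infeasibility or gives the same output with complementarity relaxed by $\epsilon$. No assumption on conditioning is made. The exponent $O(k)$ is optimal under the Exponential Time Hypothesis. We also show that the sparse doubly nonnegative relaxation of a QOP over a simplex can be unbounded, which answers a question of Arima, Kim, Kojima and Toh.

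**Key words:** *nonconvex quadratic optimization, approximation scheme, Lagrangian-conic relaxation, exploiting sparsity, treewidth, branch-width*

**Mathematics Subject Classification:** *90C20, 90C26, 90C60*

## 1 Introduction

The subject of this paper is the quadratic optimization problem (QOP)

$$\zeta^*=\inf\{f(x)\mid x\in P,\ x_ix_j=0\ ((i,j)\in\mathcal E)\},\tag{1.1}$$

where $f(x)=x^TQx+2c^Tx$ with $Q$ symmetric, $P=\{x\in\mathbb R^n_+: Ax=b\}$, and $\mathcal E$ is a set of pairs of distinct indices from $N=\{1,\dots,n\}$. This model includes mixed-binary quadratic programs.

Arima, Kim, Kojima and Toh [1] move the equality constraints of (1.1) into one penalty term with a multiplier $\lambda$. Building on Burer [5], they show that the resulting bounds over the completely positive (CPP) cone converge to $\zeta^*$ when $P$ is bounded and (1.1) is feasible. Since that cone is intractable, they pass to the doubly nonnegative (DNN) cone. To exploit sparsity, they then impose the DNN condition only on the cliques of a chordal graph. The loss in these two steps is not estimated, and [1, Remark 6.1] asks whether the sparse relaxation even remains bounded.

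We shall see that it need not. The larger question is whether structure in the data can yield, in polynomial time, a bound that is provably close to the CPP value. For linearly constrained QOPs we show that it can. With complementarity constraints, a tolerance on those constraints suffices, and it is unavoidable unless P = NP.

### 1.1 Our framework

The following is assumed throughout.

**Condition (I)** The data are rational, and $P$ is nonempty and bounded.

The Lagrangian approach suggests how to measure error and structure. A penalty $\lambda\|Ax-b\|_2^2$ makes the data arbitrarily large, but adds no nonconvexity and does not change $f$ on $P$. We therefore measure error by the *nonconvexity*

$$\kappa=\max_{x,y\in P}\,-(x-y)^TQ(x-y)=\max_{x,y\in P}\Big(4f\big(\tfrac{x+y}{2}\big)-2f(x)-2f(y)\Big).$$

It vanishes exactly when $f$ is convex on $P$. It does not increase when a convex quadratic is added to $f$, and $\kappa\le4(\max_Pf-\min_Pf)$.

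To measure structure, let $V$ be the linear span of $P-P$ and $E$ the adjacency matrix of $\mathcal E$. For $S\subset N$, put $\bar S=N\setminus S$ and

$$V_S=\{u\in V: u_i=0\ (i\notin S)\},\qquad U_S=\{w\in V_S: w^TQv=0\ (v\in V_{\bar S})\},$$

$$\omega(S)=\big(\dim V-\dim U_S-\dim V_{\bar S}\big)+\operatorname{rank}E_{S\bar S}.\tag{1.2}$$

Thus $\omega(S)$ counts the dimensions through which $S$ interacts with $\bar S$. Call $S$ *$k$-simple* if it contains no pair of $\mathcal E$ and the restriction of $Q$ to $V_S$ has at most $k$ negative eigenvalues.

A *$k$-decomposition* is a rooted binary tree whose nodes $t$ carry nonempty sets $S_t$ such that:

- the root carries $N$, and the sets of two children partition the set of their parent;
- $\omega(S_t)\le k$ for every node $t$;
- $S_t$ is $k$-simple for every leaf $t$.

The *width* of (1.1) is the least integer $k\ge1$ for which a $k$-decomposition exists. It depends only on $P$, $\mathcal E$ and the restriction of $f$ to $P$.

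Finally, let $M_i=\max\{x_i:x\in P\}$. A point $x\in P$ is *$\epsilon$-complementary* if $x_i\le\epsilon M_i$ or $x_j\le\epsilon M_j$ for each $(i,j)\in\mathcal E$.

### 1.2 Contribution

Let $\epsilon\in(0,1/2]$ be rational, and let $L$ be the encoding length of the data and $\epsilon$.

**Theorem 1.1.** *There is a deterministic algorithm with the following property. Given $\epsilon$ and a QOP (1.1) that satisfies Condition (I), it runs in time $(n/\epsilon)^{O(k)}L^{O(1)}$, where $k$ is the width. It either reports correctly that (1.1) is infeasible, or returns a rational $\epsilon$-complementary point $x\in P$ and a rational number $\underline\zeta$ with*

$$\underline\zeta\le\zeta^*\quad\text{and}\quad f(x)\le\underline\zeta+\epsilon\kappa.\tag{1.3}$$

*Neither $k$, $\kappa$ nor a decomposition has to be supplied.*

If $\mathcal E=\emptyset$, then $x$ is feasible, so both $\underline\zeta$ and $f(x)$ are within $\epsilon\kappa$ of $\zeta^*$. If in addition $f\le0$ on $P$, their relative error is at most $4\epsilon$. If $\mathcal E\ne\emptyset$, the linear constraints still hold exactly, but $f(x)$ and $\underline\zeta$ may lie well below $\zeta^*$.

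The *sparsity graph* joins distinct indices $i$ and $j$ if $Q_{ij}\ne0$, if $E_{ij}\ne0$, or if a row of $A$ involves both. Theorem 1.1 gives a fully polynomial scheme in each of the following cases (see Lemma 2.2).

(a) $\mathcal E=\emptyset$, $A$ is arbitrary, and $Q$ has a bounded number of negative eigenvalues.

(b) The sparsity graph has bounded treewidth, that is, a chordal extension with cliques of bounded size. The number of negative eigenvalues is unrestricted.

(c) The problem arises from one in (b) by adding a matrix of bounded rank to $Q$ and boundedly many dense rows to $A$.

We also prove matching limitations. Unless P = NP, the dependence on $1/\epsilon$ cannot be made logarithmic, and bounded treewidth is the exact boundary among minor-closed classes of sparsity graphs. Under the Exponential Time Hypothesis, the exponent cannot be $o(k)$.

### 1.3 Related work

The two closest results concern (a) and (b) separately. Vavasis [20] gave a fully polynomial scheme for (a) with error $\epsilon(\max_Pf-\min_Pf)$. Del Pia [9] obtained this guarantee with a fixed number of integer variables when $Q$ has fixed rank. The range of $f$ can be arbitrarily larger than $\kappa$.

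For bounded treewidth, Bienstock and Muñoz [4] construct linear programs of polynomial size, even for polynomial constraints. Their solutions may violate each constraint by $\epsilon$ times the norm of its coefficients. Such errors can grow exponentially along a chain of equations, so the value obtained need not be near $\zeta^*$, even when $\mathcal E=\emptyset$. We know of no earlier fully polynomial scheme with exactly feasible output for general linear constraints of bounded treewidth.

Exact algorithms for certain sparse box-constrained problems appear in [13]. Convergence rates for sparse sum-of-squares hierarchies, with constants that depend on the data, appear in [14], and liftings that create sparsity in [3, 21].

Several ingredients are borrowed. The number $\kappa$ is a quadratic version of the lack of convexity of Aubin and Ekeland [2]. The first term of (1.2) is the connectivity function of a Lagrangian subspace, as in Oum [16], and Section 2.3 adapts arguments of Oum and Seymour [17, 18]. Cunningham and Geelen [8] used dynamic programming over branch decompositions for integer programs. Nested orthogonal bases are familiar from rank-structured linear algebra [6]. Diagonal convexification and the rounding of states are classical. Our main step is to build such bases in an inner product adapted to a level set of the convexified objective, so that rounding errors are never amplified.

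### 1.4 Paper outline

Section 2 studies the width and computes a decomposition. Section 3 constructs the inner product, and Section 4 proves Theorem 1.1. Section 5 returns to conic relaxations. Section 6 contains the lower bounds, and Section 7 some closing remarks.

## 2 Basic Analysis of the Width

### 2.1 Notation and symbols

We write $A_S$ for the columns of $A$ indexed by $S$, and identify a subvector $u_S$ with its extension by zeros. Let $a\in P$ be the average of $n$ points attaining $M_1,\dots,M_n$. Then $a_i\ge M_i/n$, and hence

$$V=\{u: Au=0,\ u_i=0\text{ whenever }M_i=0\}.$$

We use the following polynomial-time procedures:

- rational linear algebra and linear programming [11];
- finding the largest minimizer of an integer-valued submodular function [11];
- finding an exact rational minimizer of a convex quadratic over a rational polytope [15].

In the last one, convexity on the affine hull suffices, since the hull can be parametrized.

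### 2.2 Submodularity and classes of bounded width

**Lemma 2.1.**

(i) *$\omega(S)\le\dim\{A_Su_S:u\in V\}+\operatorname{rank}Q_{S\bar S}+\operatorname{rank}E_{S\bar S}$.*

(ii) *$\omega$ is submodular, $\omega(S)=\omega(\bar S)$, and $0\le\omega(S)\le2|S|$.*

*Proof.* Let $\omega_1(S)$ be the first term of (1.2). It is the codimension of $U_S\oplus V_{\bar S}$ in $V$.

(i) If $u\in V$, $A_Su_S=0$ and $Q_{\bar SS}u_S=0$, then $u_S\in U_S$ and $u_{\bar S}\in V_{\bar S}$. So $\omega_1(S)$ is at most the rank of the map $u\mapsto(A_Su_S,Q_{\bar SS}u_S)$ on $V$.

(ii) The difference $\dim V_S-\dim U_S$ is the rank of the bilinear form $Q$ on $V_S\times V_{\bar S}$. Hence $\omega_1(S)=\omega_1(\bar S)$. Using Euclidean complements, let

$$\Lambda_S=\{(u,p)\in\mathbb R^S\times\mathbb R^S: u\in V,\ p-Qu\in V^\perp\}.$$

The map $(u,p)\mapsto u$ sends $\Lambda_S$ onto $U_S$, because $V^\perp+\mathbb R^S=(V_{\bar S})^\perp$. Its kernel has dimension $\dim(V^\perp\cap\mathbb R^S)=|S|-\dim V+\dim V_{\bar S}$. Thus $\omega_1(S)=|S|-\dim\Lambda_S$.

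Since $\Lambda_S\cap\Lambda_{S'}=\Lambda_{S\cap S'}$ and $\Lambda_S+\Lambda_{S'}\subset\Lambda_{S\cup S'}$, the function $\omega_1$ is submodular. The same argument with $(\mathbb R^n,E)$ in place of $(V,Q)$ applies to $\operatorname{rank}E_{S\bar S}$. □

In particular, for disjoint $X$ and $X'$,

$$|\omega(X\cup X')-\omega(X)|\le\omega(X').\tag{2.1}$$

**Lemma 2.2.**

(i) *If $\mathcal E=\emptyset$ and $Q$ has at most $k\ge1$ negative eigenvalues, the width is at most $k$.*

(ii) *If the sparsity graph has treewidth $r$, the width is at most $3(r+1)$. After adding a symmetric matrix of rank at most $q$ to $Q$ and $q$ rows to $A$, it is at most $3(r+1)+2q$.*

*Proof.* For (i), use the tree with one node.

For (ii), root a clique tree of a chordal extension with cliques of size at most $r+1$. Assign each index to the highest clique containing it. Working upward, merge at each clique $C$, one at a time, the sets formed at its children and the singletons assigned to $C$. This gives a binary tree with singleton leaves. For each of its sets $S$, all edges between $S$ and $\bar S$ have an endpoint in a single clique $C$.

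Hence $Q_{S\bar S}$ and $E_{S\bar S}$ have rank at most $r+1$. The support of a row of $A$ is a clique of the graph, so its part in $S$ or its part in $\bar S$ is contained in $C$. For $u\in V$, the vector $A_Su_S=-A_{\bar S}u_{\bar S}$ is therefore determined by $u_C$. Apply Lemma 2.1(i). Each of the two modifications adds at most $q$ to that bound. □

### 2.3 Finding a decomposition

**Lemma 2.3.** *For every $X\subset N$, there is a set $D$ of at most $2\omega(X)$ indices such that $X'\cap D=X\cap D$ implies $\omega(X')\ge\omega(X)$.*

*Proof.* For disjoint $J$ and $J'$, let $\phi(J,J')=\min\{\omega(X'):J\subset X'\subset N\setminus J'\}$. This integer-valued function is nondecreasing and submodular in each argument, and vanishes if an argument is empty. Adding elements greedily gives $J\subset X$ with $|J|\le\omega(X)$ and $\phi(J,\bar X)=\phi(X,\bar X)=\omega(X)$. In the same way we get $J'\subset\bar X$ with $|J'|\le\omega(X)$ and $\phi(J,J')=\omega(X)$. Take $D=J\cup J'$. □

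**Theorem 2.4.** *If the width is at most $k$, a $(6k+4)$-decomposition can be found in time $(2n)^{O(k)}L^{O(1)}$.*

*Proof.* Starting from $N$, we split sets until all leaves are $k$-simple. We maintain that every set $B$ still to be split has $\omega(B)\le3k+2$. If $\omega(B)\le3k$, split off a singleton, which preserves the invariant by (2.1). If $\omega(B)>3k$, we use a partition $B=B_1\cup B_2$ such that

$$\omega(B_1)<\omega(B),\quad\text{and}\quad\omega(B_2)<\omega(B)\ \text{ or }\ B_2\text{ is $k$-simple}.\tag{2.5}$$

Both parts are then nonempty, and $\omega(B_2)\le6k+4$ by (2.1).

To see that such a partition exists, fix a $k$-decomposition and put $h(t)=\omega(S_t\setminus B)$. At the root, $h>3k$. Choose $t$ with $h(t)>k$ whose children, if any, have $h\le k$. Let $B_1=B\setminus S_t$ and $B_2=B\cap S_t$. Submodularity for $B$ and $\bar S_t$, together with symmetry, gives

$$\omega(B_1)\le\omega(B)+k-h(t)<\omega(B).$$

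If $t$ is a leaf, $B_2$ is $k$-simple. Otherwise $h(t)\le2k$, and (2.1) gives $\omega(B\cup S_t)=\omega(\bar B\setminus S_t)\ge\omega(B)-h(t)>k$. Hence

$$\omega(B_2)\le\omega(B)+k-\omega(B\cup S_t)<\omega(B).$$

To find a partition, let $D$ be the union of the sets given by Lemma 2.3 for $B_1$ and $B_2$, so that $|D|=O(k)$. Among the sets $X\subset B$ with $X\cap D=B_1\cap D$, the set $B_1$ minimizes both terms of the submodular function $\omega(X)+\omega(B\setminus X)$. The largest minimizer $X$ thus gives the same two values and contains $B_1$. Subsets of $k$-simple sets are $k$-simple, so $(X,B\setminus X)$ also satisfies (2.5). It suffices to try all choices of $D$ and $B_1\cap D$. □

If the width is unknown, we run this procedure for $k=1,2,\ldots$ until it succeeds.

## 3 Convexification and an Adapted Inner Product

Delete the variables with $M_i=0$, together with their pairs, and rescale the others. This preserves $\kappa$ and does not increase the width. If no variable remains, the problem is trivial. In Sections 3 and 4 we may therefore assume the following.

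**Condition (II)** $M_i=1$ for every $i$. Hence $P\subset[0,1]^n$, $a_i\ge1/n$, and $V=\ker A$.

**Lemma 3.1.** *In polynomial time one can find a rational $\mu\ge0$ such that $Q+\mu I$ is positive semidefinite on $V$ and $\kappa/n\le\mu\le2n^2\kappa$.*

*Proof.* Let $\nu\ge0$ be the least number for which $Q+\nu I$ is positive semidefinite on $V$. Then $\kappa\le n\nu$. If $u\in V$ and $\|u\|_2=1$, both $a$ and $a+u/n$ lie in $P$, so $\nu\le n^2\kappa$.

If $\nu>0$, it is a root of a nonzero rational polynomial of polynomial encoding length, so $|\log\nu|\le L^{O(1)}$. Repeated halving with exact semidefiniteness tests finds $\mu\in[\nu,2\nu]$. □

The function $g(x)=f(x)+\mu\|x\|_2^2$ is convex on $P$, and

$$f\le g\le f+n\mu\quad\text{on }P.\tag{3.1}$$

Compute a minimizer $z$ of $g$ over $P$. A *level* is a rational $\tau>0$ with $\tau\ge\mu$ and encoding length $L^{O(1)}$. Put

$$P_\tau=\{x\in P:g(x)\le g(z)+\tau\},\qquad R=3n^2.$$

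**Lemma 3.2.** *Given a level $\tau$, one can find in polynomial time a point $o\in P_\tau$ with positive coordinates such that the inner product*

$$\langle u,v\rangle=\tau^{-1}u^T(Q+\mu I)v+\sum_{i=1}^n u_iv_i/o_i^2$$

*and its norm $\|\cdot\|$ have the following properties for all $u,v\in V$.*

(i) *$|u_i|\le o_i\|u\|$ for every $i$.*

(ii) *$|u^TQv|\le\tau\|u\|\|v\|$.*

(iii) *$\|x-o\|\le R$ for every $x\in P_\tau$.*

(iv) *$|f(o+u)-f(o+v)|\le\tau(R+\|u\|+\|v\|)\|u-v\|$.*

*Proof.* For each $i$, find the least integer $j\ge0$ with

$$\min\{g(x):x\in P,\ x_i\ge2^{-j}\}\le g(z)+\tau,$$

and let $x^i$ be a minimizer. We have $j\le L^{O(1)}$, because $(1-\theta)z+\theta a\in P_\tau$ whenever $\theta\in[0,1]$ and $\theta(g(a)-g(z))\le\tau$. Every $x\in P_\tau$ satisfies $x_i\le2^{1-j}\le2x^i_i$. So $o=\frac1n\sum_ix^i$ lies in $P_\tau$, is positive, and satisfies $x\le2n\,o$ for all $x\in P_\tau$.

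Assertion (i) is immediate. For (ii), write $u^TQu=u^T(Q+\mu I)u-\mu\|u\|_2^2$. Since $\mu\le\tau$ and $o_i\le1$, this is a difference of two numbers in $[0,\tau\|u\|^2]$. The bilinear bound follows because $Q$ is symmetric.

For (iii), let $x\in P_\tau$. Then

$$(x-o)^T(Q+\mu I)(x-o)=2g(x)+2g(o)-4g\big(\tfrac{x+o}2\big)\le4\tau.$$

Hence $\|x-o\|^2\le4+n(2n-1)^2\le R^2$.

For (iv), put $\ell(v)=2v^T(Qo+c)$. If $\|v\|=1$, then $o\pm v\in P$ by (i), and (3.1) gives

$$f(o)\pm\ell(v)+v^TQv=f(o\pm v)\ge g(z)-n\tau\ge f(o)-(n+1)\tau.$$

By (ii), $|\ell(v)|\le(n+2)\tau\le R\tau$. Now use $f(o+u)-f(o+v)=\ell(u-v)+(u-v)^TQ(u+v)$. □

## 4 The Approximation Scheme

Fix a $k$-decomposition, with $k$ enlarged as in Theorem 2.4. We denote the children of a node $t$ by $t'$ and $t''$. In Sections 4.1 and 4.2 a level $\tau$ is fixed, and orthogonality refers to the inner product of Lemma 3.2.

### 4.1 Orthogonal coordinates along the tree

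Write $U_t=U_{S_t}$ and $O_t=V_{\bar S_t}$. If $w\in U_t$ and $v\in O_t$, their supports are disjoint and $w^TQv=0$. The inner product differs from $\tau^{-1}Q$ by a diagonal matrix, so $\langle w,v\rangle=0$. Thus there is an orthogonal decomposition

$$V=U_t\oplus O_t\oplus Y_t,\qquad\dim Y_t\le k.$$

Let $\Pi_t$ be the orthogonal projection onto $Y_t$. At the root, $U_t=V$. The definitions also give $U_{t'}\subset U_t$, $O_t\subset O_{t'}$ and $U_{t''}\subset O_{t'}$.

For an internal node, define $W_t$ by the orthogonal decomposition $U_t=W_t\oplus U_{t'}\oplus U_{t''}$. If $w\in U_t$ and $\Pi_{t'}w=\Pi_{t''}w=0$, then the restrictions of $w$ to $S_{t'}$ and $S_{t''}$ lie in $U_{t'}$ and $U_{t''}$. Hence $\dim W_t\le2k$.

For a leaf, diagonalize $Q$ on $U_t$ by a rational congruence. This gives a subspace $K_t\subset U_t$ of codimension at most $k$ on which $Q$ is positive semidefinite. Define $W_t$ by the orthogonal decomposition $U_t=W_t\oplus K_t$. For internal nodes, set $K_t=\{0\}$.

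Then $V$ is the orthogonal sum of all the spaces $W_t$ and $K_t$. Each of these spaces, and each $Y_t$, is computed from the data by a bounded number of rational linear-algebra operations. Put

$$\psi(y,w)=w^TQw+2w^T\big(Q(o+y)+c\big).$$

**Lemma 4.1.** *Let $u=\sum_tw_t$ with $w_t\in W_t\oplus K_t$, and let $y_t=\Pi_tu$.*

(i) *$y_t=0$ at the root, and $y_s=\Pi_s(y_t+w_t)$ for each child $s$ of $t$.*

(ii) *$u_i=(y_t+w_t)_i$ if $t$ is a leaf and $i\in S_t$.*

(iii) *$f(o+u)=f(o)+\sum_t\psi(y_t,w_t)$.*

*Proof.* Let $p_t$ be the sum of $w_s$ over the proper ancestors $s$ of $t$. It is orthogonal to $U_t$. The vectors $w_s$ in the subtree of $t$ lie in $U_t$, and those at nodes incomparable with $t$ lie in $O_t$. Therefore

$$y_t=\Pi_tp_t\quad\text{and}\quad p_t-y_t\in O_t.$$

For a child $s$ of $t$, we have $p_s=p_t+w_t$ and $O_t\subset O_s$, which gives (i). At a leaf, $u-y_t-w_t\in O_t$, which gives (ii). Finally, $w_t^TQv=0$ for every $v\in O_t$, so

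$$u^TQu=\sum_t\big(w_t^TQw_t+2w_t^TQp_t\big)=\sum_t\big(w_t^TQw_t+2w_t^TQy_t\big).$$

This proves (iii). □

### 4.2 Dynamic programming at one level

Let $\sigma\in(0,1)$ be rational, and set $\gamma=\sigma/(400n^7)$ and $\beta=2nR/\gamma$. In each of the spaces $W_t$, $K_t$ and $Y_t$, choose a rational orthogonal basis whose vectors have norms in $[\gamma/(2n),\gamma/n]$. For $y\in Y_t$, let $[y]$ be obtained by rounding its coefficients toward zero to integers. Then $\|[y]\|\le\|y\|$ and $\|[y]-y\|\le\gamma$.

For $J\subset N$, let $\partial J$ be the set of indices paired in $\mathcal E$ with a member of $J$. Define

$$\mathcal Z_t=\{\partial J\cap S_t:J\subset\bar S_t\}.$$

If $J$ is minimal for a given member of $\mathcal Z_t$, then $E_{S_t\bar S_t}$ contains a permutation submatrix of order $|J|$. So $|J|\le k$, and $\mathcal Z_t$ can be listed in $(2n)^{O(k)}$ steps.

A *plan* assigns to each node a triple $(w_t,\hat y_t,Z_t)$ subject to the following rules.

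**(P1)** $w_t\in W_t\oplus K_t$. All its coefficients lie in $[-\beta,\beta]$, and those belonging to $W_t$ are integers.

**(P2)** $\hat y_t=0$ at the root, and $\hat y_s=[\Pi_s(\hat y_t+w_t)]$ for each child $s$ of $t$.

**(P3)** $Z_t\in\mathcal Z_t$. At an internal node, $Z_{t'}\cup Z_{t''}$ contains $Z_t$ and meets every pair of $\mathcal E$ between $S_{t'}$ and $S_{t''}$.

**(P4)** At a leaf, $\hat x_i:=(o+\hat y_t+w_t)_i$ satisfies $\hat x_i\ge-2n\gamma o_i$ for $i\in S_t$, and $\hat x_i\le2n\gamma o_i$ for $i\in Z_t$.

The *cost* of the plan is $f(o)+\sum_t\psi(\hat y_t,w_t)$.

**Lemma 4.2.**

(i) *If (P1) and (P2) hold and $u=\sum_tw_t$, then $\|u\|\le2nR$,*

$$|\hat x_i-(o+u)_i|\le n\gamma o_i\quad(i\in N),\qquad|\mathrm{cost}-f(o+u)|\le4n^2R\gamma\tau.$$

(ii) *A plan of least cost can be found, or its nonexistence decided, in time $(2n/\sigma)^{O(k)}L^{O(1)}$.*

*Proof.* (i) The spaces $W_t$ and $K_t$ have at most $n$ basis vectors in total, so $\sum_t\|w_t\|\le\beta\gamma=2nR$. Orthogonal projections do not increase norms. By (P2) and Lemma 4.1(i), the error $\|\hat y_t-y_t\|$ therefore grows by at most $\gamma$ from a node to its child. Hence it is at most $n\gamma$. The remaining estimates follow from Lemma 4.1(ii), (iii) and Lemma 3.2(i), (ii).

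(ii) Rules (P1) and (P2) give $\|\hat y_t\|\le2nR$. Since $\dim Y_t\le k$, each node has $(2n/\sigma)^{O(k)}$ reachable states $(\hat y_t,Z_t)$. The same bound holds for the number of choices of the $W_t$-component of $w_t$ and of $(Z_{t'},Z_{t''})$.

At a leaf, once the state and the $W_t$-component are fixed, the best $K_t$-component is the solution of a convex quadratic program over a polytope. At an internal node, the least cost of the subtree in a given state is the minimum, over $(w_t,Z_{t'},Z_{t''})$, of $\psi(\hat y_t,w_t)$ plus the two values already computed at the children.

All states lie on fixed grids, and every value is a sum of at most $2n$ rationals of polynomial encoding length. □

**Lemma 4.3.** *Within the time bound of Lemma 4.2, one can run a procedure that returns either nothing or a $\sigma$-complementary point $x\in P$. If a feasible solution $x^*$ of (1.1) lies in $P_\tau$, it returns a point with $f(x)\le f(x^*)+\sigma\tau$.*

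*Proof.* Return nothing if there is no plan. Otherwise take a plan of least cost, put $u=\sum_tw_t$, and return

$$x=o+(1-3n\gamma)u.$$

We have $Ax=b$ exactly, because $u\in V$. By (P4) and Lemma 4.2(i), $o+u\ge-3n\gamma o$, and hence $x\ge0$.

Each pair of $\mathcal E$ is separated at some internal node, since leaves contain no pair. By (P3), one of its indices $i$ belongs to $Z_t$ at a leaf. For this index, $x_i\le6n\gamma o_i\le\sigma$. So $x$ is $\sigma$-complementary. Lemmas 3.2(iv) and 4.2(i) also give

$$f(x)\le\mathrm{cost}+\big(4n^2R+30n^3R^2\big)\gamma\tau.\tag{4.1}$$

Now let $x^*\in P_\tau$ be feasible. By Lemma 3.2(iii), the coefficients of $x^*-o$ in the basis of $V$ lie in $[-\beta,\beta]$. Round those belonging to the spaces $W_t$ toward zero. The resulting vector $\tilde u=\sum_t\tilde w_t$ satisfies (P1), $\|\tilde u\|\le R$ and $\|o+\tilde u-x^*\|\le\gamma$. Define the states by (P2). Then $|\hat x_i-x_i^*|\le(n+1)\gamma o_i$ for every $i$.

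It remains to choose sets $Z_t$ that satisfy (P3) and on which $x^*$ vanishes. Start with $\emptyset$ at the root. Given $Z_t$, let $J$ be the support of $x^*$ in $S_{t'}$, and put

$$Z_{t''}=(Z_t\cup\partial J)\cap S_{t''},\qquad Z_{t'}=\big(Z_t\cup\partial(S_{t''}\setminus\partial J)\big)\cap S_{t'}.$$

These sets belong to $\mathcal Z_{t''}$ and $\mathcal Z_{t'}$, and they satisfy (P3). Complementarity gives $x^*=0$ on $\partial J$. No member of $J$ is paired with an index of $S_{t''}\setminus\partial J$, so $x^*=0$ on $Z_{t'}$ as well. Thus (P4) holds, and we have a plan.

By Lemmas 3.2(iv) and 4.2(i), its cost is at most $f(x^*)+(3R+4n^2R)\gamma\tau$. Combining this with (4.1) gives

$$f(x)\le f(x^*)+303n^7\gamma\tau\le f(x^*)+\sigma\tau.\qquad\square$$

### 4.3 Combining the levels

*Proof of Theorem 1.1.* Normalize the problem as in Section 3, and compute a decomposition by Theorem 2.4. Put $\sigma=\epsilon/(10n^3)$. If $\mu>0$, let $\tau_0=\mu$. For $\mu=0$, a level $\tau_0$ is specified below.

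Apply Lemma 4.3 at the levels $\tau_0,2\tau_0,4\tau_0,\ldots$, stopping after the first one that exceeds an upper bound for $g-g(z)$ on $[0,1]^n$ read off from the coefficients. There are polynomially many levels, and $P_\tau=P$ at the last one. If no run returns a point, (1.1) is therefore infeasible. Otherwise let $\tilde x$ be a returned point of least value, and put

$$x=(1-2\sigma)\tilde x+2\sigma z.$$

This point lies in $P$ and is $3\sigma$-complementary.

Suppose that (1.1) is feasible. Let $x^*$ be optimal and $d=g(x^*)-g(z)\ge0$. One of our levels satisfies $d\le\tau\le\tau_0+2d$, so

$$f(\tilde x)\le\zeta^*+\sigma(\tau_0+2d).$$

By (3.1), $f(z)\le\zeta^*+n\mu-d$. The definition of $\kappa$ and the bound $\kappa\le n\mu$ now give

$$f(x)\le(1-2\sigma)f(\tilde x)+2\sigma f(z)+2\sigma\kappa\le\zeta^*+\sigma\tau_0+4\sigma n\mu.\tag{4.2}$$

The terms in $d$ have cancelled. Inequality (4.2) is trivial if $\zeta^*=\infty$.

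If $\mu>0$, return $x$ and $\underline\zeta=f(x)-5\sigma n\mu$. Then $\underline\zeta\le\zeta^*$, and $5\sigma n\mu\le\epsilon\kappa$ by Lemma 3.1.

If $\mu=0$, then $f$ is convex on $P$. Let $Z=\{i:x_i\le\epsilon\}$, and replace $x$ by a minimizer of $f$ over $\{x\in P:x_i\le\epsilon\ (i\in Z)\}$. The new point is $\epsilon$-complementary and still satisfies (4.2).

Its value, and $\zeta^*$ if finite, are optimal values of convex quadratic programs whose sizes are polynomial in $L$ independently of $\tau_0$. Their denominators thus have a common upper bound $\Delta=2^{L^{O(1)}}$, known in advance. With $\tau_0=\Delta^{-2}$, inequality (4.2) forces $f(x)\le\zeta^*$. Return $x$ and $\underline\zeta=f(x)$. □

## 5 Applications to Lagrangian-Conic and Sparse Relaxations

### 5.1 Testing copositivity uniformly in the multiplier

**Corollary 5.1.** *Let $M$ be a rational symmetric $n\times n$ matrix whose graph has treewidth $r$, and let $\nu=\max\{0,-\lambda_{\min}(M)\}$. In time $(n/\epsilon)^{O(r+1)}L^{O(1)}$, one can find $x\ge0$ with $x^TMx<0$, or conclude that $M+\epsilon\nu I$ is copositive.*

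*Proof.* Minimize $x^TMx$ over the standard simplex with tolerance $\epsilon/(2n)$. The width is at most $3r+5$ by Lemma 2.2, and $\kappa\le2\nu$. If the returned point has a nonnegative value, then $x^TMx\ge-\epsilon\nu/n\ge-\epsilon\nu\|x\|_2^2$ on the whole simplex. □

The dual Lagrangian-CPP relaxation of [1] maximizes $y_0$ subject to the copositivity of $Q^0+\lambda H^1-y_0H^0$. Here $Q^0$ represents the objective, $H^1$ the penalty, and $H^0$ the constant $1$. If $\mathcal E=\emptyset$, then $H^1$ is positive semidefinite. The tolerance in Corollary 5.1 then does not grow with $\lambda$, which enters the running time only through its encoding length.

### 5.2 Relaxations defined clique by clique

The sparse DNN relaxation of [1, Section 6] uses a matrix $X$ indexed by $0,1,\dots,n$, with $X_{00}=1$ and $\langle H^1,X\rangle=0$. It requires $X$ to be doubly nonnegative on each clique of a chordal graph containing the pattern of $Q^0$ and $H^1$. For $\mathcal E=\emptyset$, $H^1=(-b\ \ A)^T(-b\ \ A)$. The next example answers [1, Remark 6.1] in the negative.

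**Example 5.2.** Minimize $-\sum_{i=1}^3p_i^2$ over $p,q,r\in\mathbb R^3_+$ subject to

$$q_i-p_i-r_i=0\quad(i=1,2,3),\qquad\sum_{i=1}^3(9q_i-8p_i)=1.$$

The last equation becomes $\sum_i(p_i+9r_i)=1$, so $P$ is a simplex and $\zeta^*=-1$. The pattern is chordal, with maximal cliques $\{0,p_1,p_2,p_3,q_1,q_2,q_3\}$ and $\{p_i,q_i,r_i\}$.

Take unit vectors $e_1,e_2,e_3$ with sum zero, and a unit vector $e$ orthogonal to them. Let $D$ be the Gram matrix of the assignment

$$0\mapsto0,\qquad p_i\mapsto9e+3e_i,\qquad q_i\mapsto8e+6e_i,\qquad r_i\mapsto-e+3e_i.$$

These vectors satisfy the homogeneous equations, so $D_{00}=\langle H^1,D\rangle=0$. The $(p_i,r_i)$ entry is $0$, the $(q_i,r_i)$ entry is $10$, and all entries among the $p$'s and $q$'s are at least $46$. Thus $D$ is doubly nonnegative on every clique, while $\langle Q^0,D\rangle=-270$. The sparse DNN relaxation, and its Lagrangian relaxation for every $\lambda$, have value $-\infty$.

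Raising the degree does not give (1.3) uniformly in the data, even when all clique variables are bounded.

**Example 5.3.** For $T\ge1$, minimize $f=s'^2-s^2+2t+2t'$ subject to

$$|s|,|s'|\le1,\qquad|y|\le T,\qquad|y-s|\le t\le T+1,\qquad|y-s'|\le t'\le T+1.$$

Shifts and slack variables bring this to the form (1.1). We have $\zeta^*=0$ and $\kappa=4$. Use the cliques $\{s,t,y\}$ and $\{s',t',y\}$.

A sparse certificate of degree $d$ for a bound $\eta$ writes $f-\eta$ as a sum of two polynomials of degree at most $d$, each nonnegative under the constraints of its clique. They must be $2t-s^2-h(y)$ and $2t'+s'^2+h(y)-\eta$ for some polynomial $h$. Hence

$$h(\pm1)\le-1,\qquad\eta-2|y|\le h(y)\le2|y|\quad(|y|\le T).$$

Suppose that $\eta=-1/2$ could be certified with fixed $d$ for arbitrarily large $T$. A subsequence of the polynomials $h$ would converge to a polynomial of linear growth, hence to an affine function. That function would satisfy $h(\pm1)\le-1$ and $h(0)\ge-1/2$, which is impossible. So for every $d$, some $T$ leaves a gap of at least $\kappa/8$.

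## 6 Limits of the Approximation Scheme

All instances in this section satisfy Condition (I).

**Theorem 6.1.**

(i) *Feasibility of (1.1) is NP-hard for width at most $2$.*

(ii) *Unless P = NP, (1.3) cannot be achieved in time $L^{O(1)}$, even for $\mathcal E=\emptyset$ and width at most $2$.*

(iii) *Under the Exponential Time Hypothesis, (1.3) cannot be achieved in time $\varphi(k)(L/\epsilon)^{o(k)}$ for any computable $\varphi$, even for $\mathcal E=\emptyset$.*

*Proof.* Take a subset sum instance with positive integers $\alpha_1,\dots,\alpha_m$ and a target $\alpha_0\in[0,\sum_{i\ge1}\alpha_i]$. Impose $x_i+x_i'=1$ and $\sum_i\alpha_ix_i=\alpha_0$. Merging the pairs $\{x_i,x_i'\}$ one at a time shows that the width is at most $2$ for any diagonal $Q$, with or without the constraints $x_ix_i'=0$. With them we obtain (i).

Without them, minimize the concave function $\sum_ix_i(1-x_i)$, for which $\kappa\le m$. At a vertex, at most one $x_i$ is fractional, and it is a multiple of $1/\alpha_i$. The minimum is therefore $0$ if the instance is solvable, and at least $1/(2\max_i\alpha_i)$ otherwise. Taking $\epsilon=1/(4m\max_i\alpha_i)$ proves (ii).

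For (iii), we use the following result of [7]: under the hypothesis, an $h$-clique in a graph with $m$ vertices cannot be detected in time $\varphi(h)m^{o(h)}$. Take a graph on $\{1,\dots,m\}$ with at least one edge. For each $i\le h$, introduce a probability vector $x^i$ on the vertices. For each $i<j\le h$, introduce a probability vector $x^{ij}$ on the ordered pairs of adjacent vertices. Require the means of the first and second coordinates under $x^{ij}$ to equal the means under $x^i$ and $x^j$. Uniform distributions on one edge are feasible.

Let $f$ be the sum of $1-\|\xi\|_2^2$ over all these probability vectors $\xi$. Then $f\ge0$ and $\kappa\le2h^2$. A clique gives $\zeta^*=0$. Conversely, if $f<1/(2m)$, each $\xi$ has an entry larger than $1-1/(2m)$. Every mean then differs by less than $1/2$ from the corresponding label of that entry. The labels are thus consistent, and they form a clique. So $\epsilon=1/(8mh^2)$ decides the instance.

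Finally, merge the variables one at a time, vector by vector, with the $x^i$ first. For an initial segment $S$, the columns of the $x^i$ span at most $2h$ dimensions. The three rows of a completed $x^{ij}$ give zero entries of $A_Su_S$, and at most one $x^{ij}$ is partly in $S$. Lemma 2.1(i) gives $k\le2h+3$. □

The last theorem is in the spirit of [10], which treats constraint violations rather than exactly feasible solutions.

**Theorem 6.2.** *Let $\mathcal G$ be a minor-closed class of graphs. Consider QOPs with $\mathcal E=\emptyset$ whose sparsity graphs belong to $\mathcal G$.*

(i) *If $\mathcal G$ omits some planar graph, (1.3) can be achieved in time polynomial in $L$ and $1/\epsilon$.*

(ii) *Otherwise, achieving (1.3) is NP-hard for some fixed $\epsilon>0$.*

*Proof.* (i) Such a class has bounded treewidth [19]. Apply Lemma 2.2 and Theorem 1.1.

(ii) Given a graph, impose $x_i+x_i'=1$ for each vertex and $y_{ij}=1+x_i-x_j$ for each edge. Minimize $-\sum(y_{ij}-1)^2$. Then $-\zeta^*$ is the size of a maximum cut, and $\kappa\le4|\zeta^*|$. That size is NP-hard to approximate within some constant factor [12]. It remains to make the sparsity graph planar.

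Draw the variable–equation incidence graph with polynomially many simple crossings. Along each edge, insert copies of its variable just before and just after each crossing. Link successive copies between crossings by equations, and use the last copy in the original equation. At a crossing with incoming copies $v,w$ and outgoing copies $v',w'$, place a new variable $s$ and impose

$$s=v+w,\qquad s=v+w',\qquad s=v'+w.$$

These equations force $v'=v$ and $w'=w$, and they can be drawn in three of the four sectors at the crossing.

The new polytope is affinely isomorphic to the old one, and its incidence graph is planar. Each equation involves at most three variables, so replacing it by a clique on them preserves planarity. Since $Q$ is diagonal, the sparsity graph is planar. □

## 7 Concluding Remarks

For linearly constrained QOPs of bounded width over a polytope, the CPP value can be bracketed in polynomial time to within any prescribed fraction of the nonconvexity. With complementarity constraints, we obtain a lower bound that is within the same error of the value of an $\epsilon$-complementary point. Examples 5.2 and 5.3 show that relaxations of fixed degree on given cliques offer no such guarantee. The scheme avoids their defect by computing its center and its inner product from the whole problem before it decomposes anything.

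This is a complexity result. Our grids are far too fine for direct use, and we report no numerical experiments. Two questions remain. The first is whether the exponent of $n$ can be made independent of $k$ when $\epsilon$ is fixed, which Theorem 6.1(iii) does not exclude. The second is whether a guarantee in terms of nonconvexity holds for polynomial objectives of higher degree.
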